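# Stochastic processes of infinite variance under linear differential constraints: the sharp moment condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T$ be a linear differential operator and $U$ a measurable stochastic process on an open subset of $\mathbb R^d$. Henderson, Noble and Roustant showed that for a centered second order process with locally integrable standard deviation, the covariance kernel decides whether the trajectories solve $T(U)=0$ in the sense of distributions. We determine how far the assumption of finite variance can be relaxed. We replace the $L^2$ norm by the Orlicz norm of a Young function $\Phi$, and the covariance by the kernels $\mathbb E[g(U(x))U(y)]$ with $g$ bounded. The characterization then holds for every $T$ if and only if $\int_1^\infty\sqrt{\Phi(t)}\,t^{-2}dt=\infty$. Thus the moment $t^2/\log^2t$ is enough, and $t^2/\log^{2+\delta}t$ is not. When the integral converges, the characterization fails for every constant coefficient operator of order at least two, including the wave operator. For one fixed second order operator, even the $N$-point laws then fail to decide the equation, however large $N$ is.

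## 1 Introduction

A random model of a physical field should produce trajectories that obey the governing partial differential equation (PDE). This is a property of the whole law of the model, whereas one can usually compute with only a few points at a time. For processes of finite variance, the covariance kernel closes this gap. A heavy-tailed process may have no covariance, but it still has two-point laws. We ask how heavy the tails can be before these laws stop detecting a linear PDE.

### 1.1 State of the Art

Ginsbourger, Roustant and Durrande [2] related linear constraints on trajectories to constraints on the kernel, for operators defined pointwise. Henderson, Noble and Roustant treated distributional solutions in [4, Proposition 2] and [5, Proposition 3.5]. Their theorem, recalled below as Proposition 1, is the closest earlier result. Weak differentiability of trajectories is studied through the kernel in [3, 8, 9]. All these works assume finite variance, and we know of no version of the theorem without it.

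A related question concerns the mean of a finite sum. Simons [10] showed that without integrability, $\mathbb E(X+Y+Z)$ is not determined by the marginal laws. Puccetti, Rigo, Wang and Wang [7] studied the constants to which variables with given marginals can add up. Whitmeyer [11] studied which order of marginals determines the mean of a sum. These phenomena require non-integrable variables. Our processes are always integrable, and the quantity at stake is the second moment of a sum.

### 1.2 Contribution

The condition that governs the problem is

$$\int_1^\infty\frac{\sqrt{\Phi(t)}}{t^2}\,dt=\infty. \tag{C}$$

In Proposition 2, we extend the theorem of [4, 5], for the same operators, from $\Phi(t)=t^2$ to every Young function satisfying (C). This covers processes of infinite variance, with tails as heavy as $t^{-2}\log t$.

We then show that (C) is necessary in two senses. If it fails, our kernel criterion is false for every constant coefficient operator of order at least two (Proposition 4). Moreover, no criterion based on a bounded number of points can be valid for all second order operators (Proposition 5).

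Proposition 3 gives two situations where a first moment is enough. One of them completes the following classification:

> For a constant coefficient operator of order $n\ge1$, the kernel criterion is valid for all processes of class $\Phi$ if and only if $n=1$ or (C) holds.

**Organization of the paper.** Section 2 fixes the notation. Section 3 contains the positive results and Section 4 the counterexamples. Section 5 concludes.

## 2 Notations and background

### 2.1 Notations

**N.1** $\mathcal D\subset\mathbb R^d$ is open and nonempty, $\mathscr D(\mathcal D)$ is the space of test functions, and $\langle f,\psi\rangle=\int f\psi\,dx$.

**N.2** $T=\sum_{|\alpha|\le n}a_\alpha\partial^\alpha$ has real coefficients $a_\alpha\in C^{|\alpha|}(\mathcal D)$. We put $T^*\varphi=\sum(-1)^{|\alpha|}\partial^\alpha(a_\alpha\varphi)$, a continuous function with compact support. For $f\in L^1_{loc}(\mathcal D)$, the equation $T(f)=0$ means that $\langle f,T^*\varphi\rangle=0$ for all $\varphi\in\mathscr D(\mathcal D)$.

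**N.3** Processes are real valued, jointly measurable, and defined on a complete probability space. The $N$-point laws of $U$ are the laws of the vectors $(U(x_1),\dots,U(x_N))$.

**N.4** For a finite signed measure $\gamma$ on a Euclidean space and $l\in\mathbb Z$, set

$$\hat\gamma(\eta)=\int e^{\mathrm i\eta\cdot w}\gamma(dw),\qquad \|\gamma\|_l=\int(1+2^{-l}|w|)^3\,|\gamma|(dw).$$

These norms are submultiplicative for convolution and nonincreasing in $l$. The letter $C$ denotes constants that may change from line to line.

### 2.2 Orlicz moments

A *Young function* is a convex function $\Phi:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$, normalized by $\Phi(1)=1$. The ratio $\Phi(t)/t$ is then nondecreasing. Set

$$\sigma_\Phi(x)=\inf\{a>0:\ \mathbb E\,\Phi(|U(x)|/a)\le1\}.$$

We say that $U$ is *of class $\Phi$* if this measurable function is finite everywhere and lies in $L^1_{loc}(\mathcal D)$.

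Where $\sigma_\Phi(x)>0$, monotone convergence gives $\mathbb E\,\Phi(|U(x)|/\sigma_\Phi(x))\le1$. Jensen's inequality gives $\mathbb E|U(x)|\le\sigma_\Phi(x)$. By Tonelli's theorem, almost every trajectory is therefore locally integrable. So are the functions

$$k_x^g(y)=\mathbb E[g(U(x))\,U(y)],\qquad x\in\mathcal D,\quad g:\mathbb R\to\mathbb R\text{ bounded and Borel}.$$

They depend only on the two-point laws of $U$.

## 3 Processes of infinite variance under linear differential constraints

We first recall the result to be extended.

**Proposition 1** (Second order processes [4, 5]). *Let $U$ be a second order process with mean $m$ and covariance $k$. Suppose that $m$ and $x\mapsto\sqrt{k(x,x)}$ are locally integrable and that $T(m)=0$. Then $T(U)=0$ almost surely if and only if $T(k(x,\cdot))=0$ for every $x$.*

Its proof expands $\mathbb E\langle U,T^*\varphi\rangle^2$ by Fubini's theorem. This is impossible when $U(x)U(y)$ is not integrable. We use instead a very slow truncation. For $\varepsilon>0$ and $t\geq0$, set

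$$\zeta_\varepsilon(t)=\Big(1-\varepsilon\int_1^{\max(t,1)}\frac{\sqrt{\Phi(r)}}{r^2}\,dr\Big)_+ .$$

Then $\zeta_\varepsilon\uparrow1$ as $\varepsilon\downarrow0$, and (C) says exactly that every $\zeta_\varepsilon$ has compact support. Under (C), define

$$k_\varepsilon(x,y)=\mathbb E\Big[U(x)\,\zeta_\varepsilon\big(|U(x)|/\sigma_\Phi(x)\big)^2\,U(y)\Big],$$

with $k_\varepsilon(x,\cdot)=0$ if $\sigma_\Phi(x)=0$. Each $k_\varepsilon(x,\cdot)$ is one of the functions $k_x^g$, and $|k_\varepsilon(x,y)|\le C_\varepsilon\sigma_\Phi(x)\sigma_\Phi(y)$.

**Proposition 2** (Trajectories of processes of class $\Phi$). *Suppose that $\Phi$ satisfies (C), and let $U$ be of class $\Phi$.*

*1) For every bounded Borel function $\psi$ with compact support in $\mathcal D$,*

$$\mathbb E\langle U,\psi\rangle^2=\lim_{\varepsilon\to0}\iint k_\varepsilon(x,y)\psi(x)\psi(y)\,dx\,dy\quad\text{in }[0,\infty]. \tag{3.1}$$

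*2) The following statements are equivalent:*

- *(i) $T(U)=0$ almost surely.*
- *(ii) $T(k_x^g)=0$ for every $x\in\mathcal D$ and every bounded Borel $g$.*
- *(iii) $\iint k_\varepsilon(x,y)\,T^*\varphi(x)\,T^*\varphi(y)\,dx\,dy\to0$ as $\varepsilon\to0$, for every $\varphi\in\mathscr D(\mathcal D)$.*

We call the equivalence of (i) and (ii) the *kernel criterion*. It implies that any process with the same two-point laws as a solution process of class $\Phi$ is itself a solution process.

The algebraic identity in the proof is the one behind the IMS localization formula [1]. Nonlinear test functions were used to go below a natural integrability exponent by Iwaniec and Sbordone [6], in the study of Jacobians.

*Proof.* 1) Write $\zeta=\zeta_\varepsilon$. Let $0<s\le t$. Since $\Phi(r)\le r\Phi(t)/t$ for $r\le t$,

$$|\zeta(s)-\zeta(t)|\le\varepsilon\sqrt{\Phi(t)/t}\int_s^tr^{-3/2}dr\le2\varepsilon\sqrt{\frac{\Phi(t)}{st}}.$$

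Hence

$$st\,(\zeta(s)-\zeta(t))^2\le4\varepsilon^2\big(\Phi(s)+\Phi(t)\big)\qquad\text{for all }s,t\ge0. \tag{3.2}$$

Let $\rho(dx)=|\psi(x)|\sigma_\Phi(x)dx$. If $\rho=0$, both sides of (3.1) vanish. Otherwise, rescale $\psi$ so that $\rho$ is a probability measure. The process $X=\operatorname{sgn}(\psi)U/\sigma_\Phi$ is defined $\rho$-almost everywhere and satisfies $\mathbb E\int\Phi(|X|)d\rho\le1$. Put

$$S=\int X\,d\rho,\qquad S_1=\int X\zeta(|X|)\,d\rho,\qquad S_2=\int X\zeta(|X|)^2d\rho .$$

Then $S=\langle U,\psi\rangle$ almost surely, $S$ is integrable, and $S_1,S_2$ are bounded by (C). By Fubini's theorem, the double integral in (3.1) equals $\mathbb E[SS_2]$.

Symmetrizing in $x$ and $y$ gives

$$SS_2-S_1^2=\frac12\iint X(x)X(y)\big(\zeta(|X(x)|)-\zeta(|X(y)|)\big)^2\rho(dx)\rho(dy).$$

By (3.2), it follows that $|\mathbb E[SS_2]-\mathbb E[S_1^2]|\le4\varepsilon^2$.

Next, let $M=\int|X|d\rho$. The Cauchy–Schwarz inequality, (3.2) and Jensen's inequality give

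$$(S_1-\zeta(M)S)^2\le\int M|X|\big(\zeta(|X|)-\zeta(M)\big)^2d\rho\le8\varepsilon^2\int\Phi(|X|)\,d\rho .$$

Thus $\|S_1-\zeta(M)S\|_{L^2}\le\sqrt8\,\varepsilon$. Finally, $\mathbb E[\zeta_\varepsilon(M)^2S^2]\uparrow\mathbb E[S^2]$ by monotone convergence. This proves (3.1).

2) *(i) ⇒ (ii).* Fubini's theorem gives $\langle k_x^g,T^*\varphi\rangle=\mathbb E[g(U(x))\langle U,T^*\varphi\rangle]=0$.

*(ii) ⇒ (iii).* The integral in $y$ vanishes for every $x$ and $\varepsilon$.

*(iii) ⇒ (i).* By (3.1), $\langle U,T^*\varphi\rangle=0$ almost surely for each $\varphi$. Take compact sets $K_j$ whose interiors increase to $\mathcal D$. The set $\{T^*\varphi:\operatorname{supp}\varphi\subset K_j\}$ lies in $C(K_j)$, so it has a countable subset that is dense for the uniform norm. Almost every trajectory is locally integrable and annihilates these countable subsets for all $j$. It therefore annihilates every $T^*\varphi$. ∎

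**Remark 3.1.** Proposition 1 is the case $\Phi(t)=t^2$, applied to $U-m$. Then $k_\varepsilon\to k$, with $|k_\varepsilon(x,y)|\le\sigma_\Phi(x)\sigma_\Phi(y)$. So the condition $T(k(x,\cdot))=0$ implies (iii). It also follows from (ii), by taking for $g$ truncations of the identity.

**Remark 3.2.** If $\Phi(t)$ is proportional to $t^2/\log^bt$ for large $t$, then (C) holds exactly when $b\le2$. It also holds for $t^2(\log t\,\log\log t)^{-2}$. With this last choice, Proposition 2 covers every process such that

$$\mathbb P\big(|U(x)|>t\,a(x)\big)\le Ct^{-2}\log t\qquad(t\ge2),$$

where $a:\mathcal D\to(0,\infty)$ is locally integrable. Student marginals with two degrees of freedom are an example, whatever the dependence between points.

**Remark 3.3.** The proof of (3.1) uses only the measure on the index set. Applied on $\mathcal D\times\{1,\dots,r\}$, it covers vector valued processes and systems of PDEs, with $g$ acting on one component.

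In two situations, a first moment is enough. Note that every process of class $\Phi$ satisfies the hypothesis below.

**Proposition 3** (Integrable processes). *Suppose that $x\mapsto\mathbb E|U(x)|$ is finite and locally integrable.*

*1) If $T=b\cdot\nabla+c$ has constant coefficients and $b\ne0$, then (i) and (ii) are equivalent.*

*2) Let $T$ be hypoelliptic with smooth coefficients, and let $N=\binom{n+d}{d}$. Then (i) holds if and only if $T$ annihilates $\mathbb E[g(U(x_1),\dots,U(x_N))\,U(\cdot)]$ for all $x_1,\dots,x_N$ and all bounded Borel $g$.*

*Proof.* Necessity follows from Fubini's theorem. For sufficiency, it is again enough to show that $\langle U,T^*\varphi\rangle=0$ almost surely for each $\varphi$.

Let $(\kappa_j)$ be a sequence of mollifiers. By dominated convergence, $\mathbb E\int_K|U*\kappa_j-U|\to0$ for every compact $K$. After passing to a subsequence, there is a set $\mathcal D_0$ of full measure such that $(U*\kappa_j)(y)\to U(y)$ in $L^1(\mathbb P)$ for all $y\in\mathcal D_0$. So for every bounded random variable $\xi$, the function $v=\mathbb E[\xi U(\cdot)]$ satisfies

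$$(v*\kappa_j)(y)\to v(y)\qquad\text{for all }y\in\mathcal D_0. \tag{3.3}$$

1) Multiplying $U$ by $\exp(c\,b\cdot x/|b|^2)$, we may assume $c=0$. Let $y$ and $y'=y+tb$ be points of $\mathcal D_0$ with $[y,y']\subset\mathcal D$. By (ii), $k_x^g*\kappa_j$ is constant on this segment for large $j$. Hence $k_x^g(y)=k_x^g(y')$ by (3.3). Taking $g=\arctan$ and $x=y,y'$, we get

$$\mathbb E\big[(\arctan U(y)-\arctan U(y'))(U(y)-U(y'))\big]=0 .$$

Thus $U(y)=U(y')$ almost surely. For each small $t$, Fubini's theorem now gives $\langle U,\varphi(\cdot-tb)-\varphi\rangle=0$ almost surely. Divide by $t$ and let $t\to0$ along a sequence.

2) Let $K\subset\mathcal D$ be a compact neighborhood of $\operatorname{supp}\varphi$. Every locally integrable solution $v$ has a smooth representative. By the closed graph theorem, it satisfies $\|v\|_{C^{n+1}(K)}\le C\|v\|_{L^1(K')}$ for a fixed compact $K'$.

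Let $T_h$ be obtained from $T$ by replacing derivatives with forward difference quotients of small step $h$. It uses the $N$ points $x+h\alpha$, $|\alpha|\le n$. For almost every $x\in\operatorname{supp}\varphi$, all of them lie in $\mathcal D_0$. For such an $x$, put

$$v=\mathbb E[\operatorname{sgn}(T_hU(x))\,U(\cdot)].$$

This is a solution with $|v|\le\mathbb E|U|$. By (3.3), it agrees on $\mathcal D_0$ with its smooth representative. Taylor's formula gives $\mathbb E|T_hU(x)|=T_hv(x)\le Ch$, with $C$ independent of $x$ and $h$. Therefore $\mathbb E|\langle U,T_h^*\varphi\rangle|\le Ch$. Since $T_h^*\varphi\to T^*\varphi$ uniformly, with supports in $K$, the result follows. ∎

## 4 Optimality of the moment condition

Throughout this section, **(C) is assumed to fail**.

### 4.1 A sequence of scales

Both counterexamples place a mass of order $2^{-l}/s_l$ on functions of size $2^l$ that violate the equation by an amount $s_l$. The next lemma chooses $s_l$.

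**Lemma 4.1.** *Let $0<\delta\le1$. There are numbers $s_l\in\{2^r:r\in\mathbb Z\}$, $l\ge0$, with $\sum_l2^{-l}s_l\le\delta$ and the following property. If the signed measures $\gamma_l$ satisfy $\|\gamma_l\|_l=O(2^{-l}/s_l)$, then*

$$\sum_l\int\Phi(2^l+|w|)\,|\gamma_l|(dw)<\infty .$$

*In particular, $\sum_l|\gamma_l|$ is a finite measure.*

*Proof.* The sequence $b_j=2^{-j}\sqrt{\Phi(2^j)}$ is summable because (C) fails. Hence so is $c_l=\sum_{j\ge l}2^{-(j-l)/2}b_j$. For $j\ge l$ we have $\Phi(2^j)\le4^lc_l^2\,8^{j-l}$. Taking the least $j\ge l$ with $2^j\ge t$ gives

$$\Phi(t)\le8\cdot4^lc_l^2\,(1+2^{-l}t)^3\qquad(t\ge0).$$

Let $s_l$ be the largest power of two not exceeding $\delta2^lc_l/\sum_jc_j$. The $l$-th integral is then at most $Cs_l^2\|\gamma_l\|_l=O(2^{-l}s_l)$, which is summable. The last assertion follows from $\Phi(2^l+|w|)\ge1$. ∎

### 4.2 Operators of order at least two

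**Proposition 4** (Failure of the kernel criterion). *Let $T$ have constant coefficients and order $n\ge2$. There is a process $U$ of class $\Phi$ on $\mathcal D$, with $C^\infty$ trajectories, that satisfies (ii) although $\mathbb P(T(U)=0)=0$.*

*Proof.* **Step 1: reduction to a random vector.** Choose $x_0\in\mathcal D$ and a real vector $e$ at which the principal symbol of $T$ does not vanish. On functions of $t=e\cdot(x-x_0)$, the operator $T$ acts as an ordinary differential operator of order $n$ with real constant coefficients. This operator has a real factor of order two. Let $v_1,v_2$ be the solutions of that factor with Cauchy data $(1,0)$ and $(0,1)$ at $t=0$. They have no common zero. Put $u(x)=(v_1(t),v_2(t))$, so that both components of $u$ are solutions of $T$.

Take $b\in C^\infty(\mathbb R)$, positive on $(0,1)$ and zero elsewhere. Define $F(\eta)=\eta_1b(\eta_2/\eta_1)$ on $\mathbb R^2$, with $F=0$ when $\eta_1=0$. Then $F$ is smooth away from $0$, and $F(\lambda\eta)=\lambda F(\eta)$ for all real $\lambda$. The smooth function $f=F\circ u$ vanishes for small $t<0$ and is positive for small $t>0$. By uniqueness for ordinary differential equations, $T(f)\ne0$.

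We will construct a random vector $(W,S)\in\mathbb R^2\times\mathbb R$ with $S\ne0$ almost surely, $\mathbb E\,\Phi(|(W,S)|)<\infty$, and

$$\mathbb E\big[Se^{\mathrm i(\eta\cdot W+F(\eta)S)}\big]=0\qquad\text{for all }\eta\in\mathbb R^2. \tag{4.1}$$

Then $U=W\cdot u+Sf$ is of class $\Phi$, and $T(U)=S\,T(f)\neq0$ almost surely. Taking $\eta=\lambda u(x)$ in (4.1) gives $\mathbb E[Se^{\mathrm i\lambda U(x)}]=0$ for all $\lambda$. By uniqueness of Fourier transforms, $\mathbb E[Sg(U(x))]=0$ for all bounded Borel $g$. So $k_x^g=\mathbb E[g(U(x))W]\cdot u$ is a solution, which is (ii).

**Step 2: a symbol estimate.** Take $(s_l)$ from Lemma 4.1, with $\delta$ to be chosen, and write $e_l=2^{-l}s_l\le1$. Until $\delta$ is fixed, constants do not depend on it. On $\mathbb R^2$, put

$$B(w)=(1+|w|^2)^{-3},\qquad B_l(w)=8^{-l}B(2^{-l}w),\qquad G=2\mathrm i\sum_{l\ge0}\sin(s_lF)\,\hat B_l .$$

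The function $\partial^\beta(w^\alpha B)$ is integrable whenever $|\beta|\ge|\alpha|$. Hence $\hat B$ is smooth away from $0$, and for all $\alpha$ and $p$,

$$|\partial^\alpha\hat B(\eta)|\le C_{\alpha,p}|\eta|^{-|\alpha|}(1+|\eta|)^{-p}.$$

Homogeneity of $F$ and the chain rule give

$$|\partial^\alpha\sin(e_lF)(\eta)|\le C_\alpha e_l|\eta|^{1-|\alpha|}(1+|\eta|)^{|\alpha|}.$$

The $l$-th term of the sum defining $G$ equals $2^{-l}(\sin(e_lF)\hat B)(2^l\eta)$. Applying Leibniz' rule and summing over $l$, we obtain

$$|\partial^\alpha G(\eta)|\le C_{\alpha,p}\,\delta\,|\eta|^{1-|\alpha|}(1+|\eta|)^{-p}\qquad(\eta\ne0). \tag{4.2}$$

**Step 3: cancellation of $G$.** Let $\chi$ be real, smooth and even, equal to $1$ for $|\eta|\le1$ and to $0$ for $|\eta|\ge2$. Put $\chi_0=1-\chi$, and $\chi_l(\eta)=\chi(2^{l-1}\eta)-\chi(2^l\eta)$ for $l\ge1$. These functions sum to $1$ away from $0$. Define $h_l$ by

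$$\hat h_l=-e^{-\mathrm is_lF}\chi_lG .$$

Since $F$ is odd and $G$ is odd and purely imaginary, $h_l$ is real.

The function $\eta\mapsto2^l\hat h_l(2^{-l}\eta)$ is supported in $\{|\eta|\ge1\}$, and in $\{1\le|\eta|\le4\}$ if $l\ge1$. By (4.2), each of its Schwartz seminorms is $O(\delta)$, uniformly in $l$. Fourier inversion and rescaling give $|h_l|\le C\delta B_l$. Fix $\delta$ so small that $|h_l|\le B_l$ for all $l$. Then

$$\nu=\sum_{l\ge0}\frac1{s_l}\Big[(B_l+h_l)\,dw\otimes\delta_{s_l}+B_l\,dw\otimes\delta_{-s_l}\Big]$$

is a nonzero positive measure on $\mathbb R^2\times(\mathbb R\setminus\{0\})$. We have $\|B_l\,dw\|_l=C2^{-l}$ and $s_l\le2^l$. By Lemma 4.1, $\nu$ is finite and integrates $\Phi(|(w,s)|)$. Moreover,

$$\int se^{\mathrm i(\eta\cdot w+F(\eta)s)}d\nu=G(\eta)-\sum_l\chi_l(\eta)G(\eta)=0,$$

including at $\eta=0$, where $G$ vanishes. Normalizing $\nu$ gives the law of $(W,S)$. ∎

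Propositions 2, 3 and 4 prove the classification stated in Section 1.2.

### 4.3 Criteria that use more than two points

Proposition 4 rules out one criterion. We now rule out every general criterion that uses a bounded number of points.

**Proposition 5** (Failure of the $N$-point laws). *Let $T=\partial_1\partial_3+\partial_2\partial_4$ on $\mathbb R^4$. For every $N\ge1$, there are processes $U$ and $V$ of class $\Phi$ with the same $N$-point laws, such that*

$$\mathbb P(T(U)=0)=1\qquad\text{and}\qquad\mathbb P(T(V)=0)=0.$$

The construction takes place in $\mathbb R^q$, with $q=7N$ and canonical basis $(\mathbf e_i)$. Let $H$ be the hyperplane $\sum_iw_i=0$. Let $Z$ be the set of vectors with at most $N$ nonzero coordinates. Two finite measures have the same $N$-dimensional marginals exactly when their Fourier transforms agree on $Z$.

Let $\mathcal M$ be the space of real measures on $H$ with $\|\gamma\|_0<\infty$. Under convolution, it is a commutative unital Banach algebra for each norm $\|\cdot\|_l$. Products, inverses and exponentials of measures below refer to convolution.

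For $a\in\mathbb R$, put $z_a=q^{-1}\sum_i\delta_{a\mathbf e_i}$. On $Z$ we have $|\hat z_a-1|\le2/7$. The principal logarithm $L_a=\log\hat z_a$ is thus defined on $Z$, with $|L_a|\le1$ and $|\operatorname{Im}L_a|<\pi/6$.

The next lemma represents combinations of these logarithms by measures on $H$. It telescopes along the triples $(2^l,2^l,-2^{l+1})$, which are used for one-dimensional marginals in [7, Example 2.6].

**Lemma 4.2.** *There are $D_l\in\mathcal M$ for $l\in\mathbb Z$, and $\theta_{s,l}\in\mathcal M$ for $s=\pm2^r$ with integer $r\le l$, such that*

$$\|D_l\|_l\le C2^{-l},\qquad\|\theta_{s,l}\|_l\le C,\qquad\theta_{s,l+1}=\theta_{s,l}+sD_l,$$

*and $\hat\theta_{s,l}=L_s-s2^{-l}L_{2^l}$ on $Z$. The constant depends only on $N$.*

*Proof.* Let $(a,b,c)$ be $(1,1,-2)$ or $(1,-1,0)$. We first find $\gamma\in\mathcal M$ with $\hat\gamma=L_a+L_b+L_c$ on $Z$.

The measure $\pi=z_az_bz_c$ is the law of $w=a\mathbf e_I+b\mathbf e_J+c\mathbf e_K\in H$, where $I,J,K$ are independent uniform indices. Take $p$ independent copies $w_1,\dots,w_p$. Let $\mathcal A_p$ be the event that some set of $N$ indices meets all $p$ index triples. A union bound gives $\mathbb P(\mathcal A_p)\le\binom qN(3/7)^p$.

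Outside $\mathcal A_p$, every $\xi\in Z$ is orthogonal to some $w_j$, so $\prod_j(1-e^{\mathrm i\xi\cdot w_j})=0$. Therefore the measure

$$\gamma_p=\mathbb E\Big[\mathbf 1_{\mathcal A_p}\prod_{j=1}^p(\delta_0-\delta_{w_j})\Big]\in\mathcal M$$

satisfies $\hat\gamma_p=(1-\hat\pi)^p$ on $Z$, and

$$\|\gamma_p\|_0\le\binom qN(6/7)^p(1+4p)^3.$$

So $\gamma=-\sum_{p\ge1}\gamma_p/p$ converges in $\mathcal M$. On $Z$ we have $|1-\hat\pi|\le6/7$, and hence $\hat\gamma=\log\hat\pi=L_a+L_b+L_c$.

The set $Z$ is invariant under dilations, and $L_{ta}(\xi)=L_a(t\xi)$. Dilating $\gamma$ by $2^l$, we represent both $2L_{2^l}+L_{-2^{l+1}}$ and $L_{2^l}+L_{-2^l}$ by measures of $\|\cdot\|_l$-norm at most $C$. Subtract the second measure, taken at scale $l+1$, from the first, and divide by $2^{l+1}$. This gives $D_l$ with the stated bound and

$$\hat D_l=2^{-l}L_{2^l}-2^{-l-1}L_{2^{l+1}}\quad\text{on }Z.$$

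Set $\theta_{2^r,r}=0$, and let $\theta_{-2^r,r}$ be the measure representing $L_{2^r}+L_{-2^r}$. For $s=\pm2^r$ and $l>r$, put $\theta_{s,l}=\theta_{s,r}+s\sum_{j=r}^{l-1}D_j$. Its Fourier transform telescopes to the stated value. Its norm is at most $C+C2^r\sum_{j\ge r}2^{-j}=3C$. ∎

*Proof of Proposition 5.* Take $(s_l)$ from Lemma 4.1 with $\delta=1$, so that $s_j\le2^l$ for $j\le l$.

**Step 1: a balanced sequence of positive measures.** Put

$$Q_l=\exp\big(|\theta_{s_l,l}|+|\theta_{-s_l,l}|\big),\qquad P_l^\pm=Q_l\exp(-\theta_{\pm s_l,l}).$$

Each $P_l^\pm$ is the exponential of a positive measure, so it is positive and nonzero. The norms $\|P_l^\pm\|_l$ and $\|Q_l^{-1}\|_l$ are bounded uniformly in $l$.

We construct positive measures $\beta_j^\pm\in\mathcal M$ such that the measures $\gamma_{j,l}^\pm=\beta_j^\pm\exp(\theta_{\pm s_j,l})$, for $0\le j\le l$, satisfy

$$\sum_{j\le l}s_j(\gamma_{j,l}^+-\gamma_{j,l}^-)=0\qquad\text{for every }l\ge0. \tag{4.3}$$

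Write $M_j=\|\beta_j^+\|_j+\|\beta_j^-\|_j$ and $A_l=\sum_{j\le l}s_j^2M_j$. By Lemma 4.2,

$$\|\gamma_{j,l}^\pm\|_l\le CM_j,\qquad\gamma_{j,l+1}^\pm=\gamma_{j,l}^\pm\exp(\pm s_jD_l),\qquad\|s_jD_l\|_l\le Cs_j2^{-l}\le C. \tag{4.4}$$

Start with $\beta_0^\pm=P_0^\pm$, which gives (4.3) for $l=0$. Suppose that the construction is complete up to $l$. By (4.3) and (4.4), the measure

$$R_l=\sum_{j\le l}s_j(\gamma_{j,l+1}^+-\gamma_{j,l+1}^-)$$

satisfies $\|R_l\|_l\le C2^{-l}A_l$. Take the Jordan decomposition

$$-s_{l+1}^{-1}Q_{l+1}^{-1}R_l=\tau^+-\tau^-,$$

and set $\beta_{l+1}^\pm=\tau^\pm P_{l+1}^\pm$. These measures are positive. Since $\gamma_{l+1,l+1}^\pm=\tau^\pm Q_{l+1}$, equation (4.3) holds at $l+1$. Moreover,

$$M_{l+1}\le C2^{-l}A_l/s_{l+1},\qquad\text{so that}\qquad A_{l+1}\le(1+C2^{-l}s_{l+1})A_l .$$

As $\sum_l2^{-l}s_l<\infty$, the sequence $(A_l)$ is bounded. Consequently $M_l=O(2^{-l}/s_l)$.

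**Step 2: two laws with the same marginals.** Define

$$\nu=\sum_{j\ge0}\big(\beta_j^+z_{s_j}+\beta_j^-z_{-s_j}\big),\qquad\mu_l=\sum_{j\le l}(\gamma_{j,l}^++\gamma_{j,l}^-).$$

By Lemma 4.1, $\nu$ is a finite positive measure on $\mathbb R^q$ that integrates $\Phi(|w|)$. It gives positive mass to both hyperplanes $\sum_iw_i=\pm s_0$.

To estimate $\mu_{l+1}-\mu_l$, expand the exponentials in (4.4). The terms that are linear in $D_l$ cancel by (4.3). Therefore

$$\|\mu_{l+1}-\mu_l\|_{l+1}\le C4^{-l}A_l+CM_{l+1}=O(2^{-l-1}/s_{l+1}),$$

where we used $s_{l+1}\le2^{l+1}$. By Lemma 4.1, $\mu_l$ converges in total variation to a signed measure $\mu$ on $H$ with $\int\Phi(|w|)\,d|\mu|<\infty$.

On $Z$ we have

$$\hat\gamma_{j,l}^\pm=\hat\beta_j^\pm\,\hat z_{\pm s_j}\exp(\mp s_j2^{-l}L_{2^l}).$$

The last factor is bounded by $e$ and tends to $1$ as $l\to\infty$. The masses of the $\beta_j^\pm$ are summable, so dominated convergence gives $\hat\mu=\hat\nu$ on $Z$.

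Write $\mu=\mu^+-\mu^-$. The positive measures $\mu^+$ and $\nu+\mu^-$ have the same $N$-dimensional marginals, and in particular the same nonzero mass. After normalization they are the laws of vectors $X$ and $Y$, with $\Phi(|X|)$ and $\Phi(|Y|)$ integrable. We have $\sum_iX_i=0$ almost surely, while $S=\sum_iY_i$ is not almost surely constant.

**Step 3: failure with probability one.** Using independent copies, put

$$X'=\sum_{j\ge1}2^{-j}X^{(j)},\qquad Y'=\sum_{j\ge1}2^{-j}Y^{(j)}.$$

These vectors have finite $\Phi$-moments by convexity, and they have the same $N$-dimensional marginals. Also $\sum_iX'_i=0$ almost surely.

The sum $S'=\sum_iY_i'$ has no atom. This is a case of a classical theorem of Lévy, and here is a direct argument. The variable $S'$ has the law of $(S+S')/2$ with independent terms. Suppose it has atoms, and let $A$ be the finite set of those of maximal mass. For each $a\in A$, maximality forces $2a-S\in A$ almost surely. Taking $a=\max A$ and $a=\min A$ gives $\max A\le S\le\min A$, so $S$ is constant, a contradiction. In particular, $S'\ne0$ almost surely.

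**Step 4: the processes.** Write $x=(x',x'')\in\mathbb R^2\times\mathbb R^2$. Partition $\mathbb R^2\setminus\{0\}$ into $q$ sectors $\Gamma_i$ of angle $2\pi/q$, and set

$$v_i(x')=\frac q{2\pi}\frac{x'}{|x'|^2}\mathbf 1_{\Gamma_i}(x'),\qquad f_i(x)=x''\cdot v_i(x'),$$

with $v_i(0)=0$. These functions are locally integrable. Integration in polar coordinates gives $\operatorname{div}v_i=\delta_0$. Hence $T(f_i)=\delta_0\otimes1$ for every $i$.

The processes $U=\sum_iX_i'f_i$ and $V=\sum_iY_i'f_i$ are of class $\Phi$. At each point at most one $f_i$ is nonzero, so $N$ evaluations involve at most $N$ coordinates. Thus $U$ and $V$ have the same $N$-point laws. Almost surely, $T(U)=0$ and $T(V)=S'\,\delta_0\otimes1\ne0$. ∎

**Remark 4.3.** The vector fields $\sum_iX_i'v_i$ and $\sum_iY_i'v_i$ give the same conclusion for the constraint $\operatorname{div}v=0$ in the plane.

## 5 Conclusion and perspectives

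Two-point laws detect linear distributional constraints beyond the second order setting, and (C) is the exact limit on the Orlicz scale. Below this limit, the kernel criterion fails for all constant coefficient equations of order at least two. Using more points restores a criterion for hypoelliptic equations, but not for the ultrahyperbolic equation of Proposition 5.

For the three dimensional wave equation studied in [4], our results give the exact range of validity of the kernel criterion. We have not decided whether, below that range, some other criterion based on finitely many points exists for this particular equation.
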